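\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}

\title[Inequalities Among Symmetric Divergence Measures]{A SHORT PROOF OF THE INEQUALITIES AMONG SEVEN SYMMETRIC DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For strictly positive finite probability distributions, Taneja obtained the inequalities
\[
\tfrac14\Delta\leqslant I\leqslant h\leqslant 4d\leqslant \tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi
\]
among seven \textit{symmetric divergence measures}, which include the \textit{Jensen-Shannon divergence} $I$, \textit{Hellinger's discrimination} $h$ and the \textit{J-divergence} $J$. We prove all six inequalities at once. The seven measures are series in the same nonnegative quantities and have the same first term. A comparison of the ratios of consecutive coefficients then reduces the result to
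\[
0<k^2-k<k^2-1<k^2-\tfrac14<k^2+k-2<k^2+k<k^2+3k+2,\qquad k\geqslant2 .
\]
We also give short proofs of Taneja's results on the two \textit{divergence measures of type $s$}, with three misprinted parameter ranges corrected. Two of his inequalities are extended to their exact ranges of validity.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $P$ and $Q$ belong to the set
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\},\qquad n\geqslant2,
\]
and the argument $(P\|Q)$ is omitted when no confusion can arise. We are concerned with seven measures, each symmetric in $P$ and $Q$.

\medskip
\textbf{$\bullet$ Triangular Discrimination}
\[
\Delta(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i}.
\]

\textbf{$\bullet$ Jensen-Shannon Divergence} (Sibson \cite{sib}; Burbea and Rao \cite{bur})
\[
I(P\|Q)=\frac12\sum_{i=1}^n\Big[p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big].
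\]

\textbf{$\bullet$ Hellinger Discrimination}
\[
h(P\|Q)=\frac12\sum_{i=1}^n(\sqrt{p_i}-\sqrt{q_i})^2=1-\sum_{i=1}^n\sqrt{p_iq_i}.
\]

\textbf{$\bullet$ d-Divergence} (Taneja \cite{tan1})
\[
d(P\|Q)=1-\sum_{i=1}^n\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2}.
\]

\textbf{$\bullet$ J-Divergence} (Jeffreys \cite{jef})
\[
J(P\|Q)=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i}.
\]

\textbf{$\bullet$ Arithmetic-Geometric Divergence} (Taneja \cite{tan0})
\[
T(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\]

\textbf{$\bullet$ Symmetric Chi-square Divergence}
\[
\Psi(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

The main result of Taneja \cite{tan1}, reached through a study of two one-parameter families, is
\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant 4d\leqslant \tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi .
\end{equation}
His proof writes the measures as Csisz\'ar $f$-divergences. It differentiates the generating functions with respect to the parameter, and it locates the extrema of quotients of their second derivatives. In \cite{tan2} the six measures other than $d$ are compared pair by pair, through quotients and through differences of second derivatives. The measure $d$ is treated in this way in \cite{tan3}, where the sign needed for $4d\leqslant\frac18J$ is read from a graph. For general methods of bounding one $f$-divergence by another, see Sason and Verd\'u \cite{sav}.

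Our starting point is an idea of Tops\o e \cite{top}. He introduced triangular discriminations of higher order, expanded $I$ in terms of them, and deduced $\frac14\Delta\leqslant I$. Related expansions appear in Raj and Wiggins \cite{raw} and in Nielsen and Hadjeres \cite{nih}, and we claim no novelty for any individual series below. What we add is the observation that one comparison of coefficient ratios orders all seven measures. This proof of (\ref{chain}), given in Section 3, uses only the binomial and logarithmic series. It needs no convexity, no differentiation and no separate argument for each pair.

The other sections deal with the two families, and are not needed for (\ref{chain}). Section 2 defines them. Section 4 proves their monotonicity and the relations between them. Section 5 recovers the bounds of \cite{tan1} for bounded ratios $p_i/q_i$.

\section{Symmetric Divergence Measures of Type $s$}

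Both families are built from the measure of Cressie and Read \cite{crr},
\[
\Phi_s(P\|Q)=\frac1{s(s-1)}\Big[\sum_{i=1}^np_i^sq_i^{1-s}-1\Big],\qquad s\in\mathbb R .
\]
Here and below, an expression with denominator $s(s-1)$ is defined at $s=0,1$ by continuity. Following \cite{tan1}, the \textit{J-divergence of type $s$} and the \textit{unified AG and JS divergence of type $s$} are, respectively,
\begin{align*}
\V_s(P\|Q)&=\Phi_s(P\|Q)+\Phi_s(Q\|P),\\
\W_s(P\|Q)&=\tfrac12\Big[\Phi_s\big(\tfrac{P+Q}2\big\|P\big)+\Phi_s\big(\tfrac{P+Q}2\big\|Q\big)\Big].
\end{align*}
The seven measures occur as particular cases:
\begin{itemize}
\item[(i)] $\V_{1/2}=8h$, \ $\V_0=\V_1=J$, \ $\V_{-1}=\V_2=\frac12\Psi$;
\item[(ii)] $\W_{-1}=\frac14\Delta$, \ $\W_0=I$, \ $\W_{1/2}=4d$, \ $\W_1=T$, \ $\W_2=\frac1{16}\Psi$.
\end{itemize}

\section{Series Expansions and the Main Inequality}

Write
\begin{equation}\label{sub}
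p_i=m_i(1+u_i),\qquad q_i=m_i(1-u_i),
\end{equation}
so that $m_i=\frac12(p_i+q_i)>0$, $\sum_i m_i=1$ and $|u_i|<1$. From now on $k$ runs over the \textit{even} integers $2,4,6,\dots$, and
\[
\mu_k=\sum_{i=1}^nm_iu_i^k\geqslant0 .
\]
The numbers $2\mu_k$ are Tops\o e's triangular discriminations of higher order.

\begin{lemma}\label{lem}
Each of the seven members $D$ of \textup{(\ref{chain})} has the form
\begin{equation}\label{series}
D=\frac{\mu_2}{2!}+\rho_2\,\frac{\mu_4}{4!}+\rho_2\rho_4\,\frac{\mu_6}{6!}+\rho_2\rho_4\rho_6\,\frac{\mu_8}{8!}+\cdots,
\end{equation}
where $\rho_k$ is given by the last column of the following table.
\[
\renewcommand{\arraystretch}{1.65}
\begin{array}{c|c|c|c}
D & g(u) & c_k & \rho_k\\ \hline
\frac14\Delta & \frac12u^2 & \frac12,0,0,\dots & 0\\
I & \frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u) & \frac1{k(k-1)} & k^2-k\\
h & 1-\sqrt{1-u^2} & \big|\binom{1/2}{k/2}\big| & k^2-1\\
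4d & 4-2\sqrt{1+u}-2\sqrt{1-u} & 4\big|\binom{1/2}{k}\big| & k^2-\frac14\\
\frac18J & \frac u4\ln\frac{1+u}{1-u} & \frac1{2(k-1)} & k^2+k-2\\
T & -\frac12\ln(1-u^2) & \frac1k & k^2+k\\
\frac1{16}\Psi & \frac{u^2}{2(1-u^2)} & \frac12 & k^2+3k+2
\end{array}
\]
\end{lemma}

\begin{proof}
Substituting (\ref{sub}) in the definitions gives $D=\sum_im_ig(u_i)$, with $g$ as in the second column. The binomial and logarithmic series give $g(u)=\sum_kc_ku^k$ for $|u|<1$, with $c_k$ as in the third column. Hence $D=\sum_kc_k\mu_k$. In every row,
\[
c_2=\tfrac12\qquad\text{and}\qquad (k+1)(k+2)\,c_{k+2}=\rho_k\,c_k ;
\]
for $h$ and $4d$ this follows from $\big|\binom{1/2}{j+1}\big|=\frac{j-1/2}{j+1}\big|\binom{1/2}{j}\big|$, $j\geqslant1$. Thus $c_k=\rho_2\rho_4\cdots\rho_{k-2}/k!$, which is (\ref{series}).
\end{proof}

\begin{theorem}\label{main}
For all $P,Q\in\Gamma_n$,
\[
\tfrac14\Delta\leqslant I\leqslant h\leqslant 4d\leqslant \tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi ,
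\]
and all the inequalities are strict when $P\neq Q$.
\end{theorem}

\begin{proof}
For $k\geqslant2$ we have
\[
0<k^2-k<k^2-1<k^2-\tfrac14<k^2+k-2<k^2+k<k^2+3k+2 .
\]
So no term of (\ref{series}) decreases as we move down the table. If $P\ne Q$, then $\mu_4>0$ and the second term increases strictly.
\end{proof}

\begin{remark}\label{sharp}
(i) The constants are best possible for each $n$. Take $m_1=\frac12$, $u_1=u$ and $u_2=\dots=u_n=-u$ in (\ref{sub}). Then $P,Q\in\Gamma_n$ and $\mu_k=u^k$, so all seven members are asymptotic to $u^2/2$ as $u\to0$.

(ii) The function $(m,x)\mapsto m(x/m)^k$, $m>0$, is convex, so each $\mu_k$ is convex in $(P,Q)$. The proof therefore also shows that all $21$ nonnegative differences between members of (\ref{chain}) are convex in $(P,Q)$. These differences are examined one at a time in \cite{tan2,tan3}.
\end{remark}

\section{Relations Among the Measures of Type $s$}

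\subsection*{4.1. Convexity and Monotonicity}
The three properties below make up Properties 1--4 of \cite{tan1}. For the first we use the standard theorem of Csisz\'ar \cite{csi}: if $f$ is convex on $(0,\infty)$ and $f(1)=0$, then $\sum_iq_if(p_i/q_i)$ is nonnegative and convex in $(P,Q)$.

\begin{property}\label{pconv}
For every real $s$, the measures $\Phi_s$, $\V_s$ and $\W_s$ are nonnegative and convex in $(P,Q)$.
\end{property}

\begin{proof}
The measure $\Phi_s$ corresponds to $f(x)=[x^s-1-s(x-1)]/[s(s-1)]$, for which $f''(x)=x^{s-2}>0$. The other two are positive combinations of $\Phi_s$ composed with linear maps.
\end{proof}

\begin{property}\label{pV}
The measure $\V_t$ is a nondecreasing function of $|t-\frac12|$.
\end{property}

\begin{proof}
With $b=2t-1$ and $y_i=\frac12\ln(p_i/q_i)$,
\[
\V_t=8\sum_{i=1}^n\sqrt{p_iq_i}\,\frac{\cosh by_i-\cosh y_i}{b^2-1}
=8\sum_{i=1}^n\sqrt{p_iq_i}\sum_{k}(1+b^2+\dots+b^{k-2})\frac{y_i^k}{k!}.\qedhere
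\]
\end{proof}

Simi\'c \cite{sim} obtains this property from log-convexity in the parameter.

\begin{property}\label{pW}
For every real $s$, the measure $\W_s$ has the form \textup{(\ref{series})} with
\begin{equation}\label{rhos}
\rho_k=(k+s-1)(k+s).
\end{equation}
In particular, $\W_s$ is nondecreasing in $s$ for $s\geqslant-1$.
\end{property}

\begin{proof}
By (\ref{sub}) and the binomial series, $\W_s=\sum_im_iw_s(u_i)$, where
\[
w_s(u)=\frac{(1+u)^{1-s}+(1-u)^{1-s}-2}{2s(s-1)}=\sum_k(s+1)(s+2)\cdots(s+k-2)\frac{u^k}{k!}
\]
and the product is empty for $k=2$. At $s=0,1$ this agrees with the rows $I$ and $T$ of the table. For $s\geqslant-1$, every factor $s+j$ is nonnegative and increasing in $s$.
\end{proof}

\subsection*{4.2. Inequalities Among $\W_s$ and $\V_t$}
In \cite{tan1} the next two inequalities are obtained for $-2\leqslant s\leqslant0$. The series give their exact ranges.

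\begin{theorem}\label{exact}
The inequality $\W_s\leqslant h$ holds for all $P,Q\in\Gamma_n$ if and only if $(s+1)(s+2)\leqslant3$. The inequality $\W_s\leqslant\frac18J$ holds for all $P,Q\in\Gamma_n$ if and only if $(s+1)(s+2)\leqslant4$.
\end{theorem}

\begin{proof}
Let $\rho_k$ be as in (\ref{rhos}). Put $\sigma_k=k^2-1$ in the first case and $\sigma_k=k^2+k-2$ in the second. In both cases the stated condition is $\rho_2\leqslant\sigma_2$. It is necessary, as we see by letting $u\to0$ in Remark \ref{sharp}(i) and comparing the terms in $u^4$.

Conversely, the condition forces $s<\frac12$ in the first case and $s<1$ in the second. Now $\sigma_k-\rho_k$ is linear in $k$, with slope $1-2s$ or $2-2s$ respectively. It is therefore increasing, and nonnegative for all $k\geqslant2$. Also $\rho_k=(k+s-\frac12)^2-\frac14\geqslant-\sigma_k$. Hence $|\rho_k|\leqslant\sigma_k$, and (\ref{series}) gives the result term by term.
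\end{proof}

Theorems \ref{main} and \ref{exact}, together with Properties \ref{pV} and \ref{pW}, immediately give the following corollary. It contains the comparisons of $\W_s$ and $\V_t$ with the classical measures made in \cite[Sections 5.1--5.6]{tan1} (see Remark \ref{misprint}).

\begin{corollary}\label{cor}
For all $P,Q\in\Gamma_n$,
\begin{align*}
&\W_s\leqslant h\leqslant\tfrac18\V_t, && (s+1)(s+2)\leqslant3,\quad t\in\mathbb R;\\
&\W_s\leqslant\tfrac18J\leqslant\tfrac18\V_t, && (s+1)(s+2)\leqslant4,\quad t\notin(0,1);\\
&\W_s\leqslant\tfrac1{16}\Psi\leqslant\tfrac18\V_t, && -1\leqslant s\leqslant2,\quad t\notin(-1,2);\\
&\W_s\geqslant h, && s\geqslant\tfrac12;\\
&\W_s\geqslant\tfrac18J\geqslant\tfrac18\V_t, && s\geqslant1,\quad 0\leqslant t\leqslant1;\\
&\W_s\geqslant\tfrac1{16}\Psi\geqslant\tfrac18\V_t, && s\geqslant2,\quad -1\leqslant t\leqslant2.
\end{align*}
\end{corollary}

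\subsection*{4.3. Inequalities Among $\W_s$ and $\V_s$}
It remains to treat equal parameters, as in \cite[Section 5.7]{tan1}. Here we follow Taneja in comparing second derivatives. In the variable $u$, however, no quotient has to be differentiated.

\begin{theorem}\label{diag}
For all $P,Q\in\Gamma_n$ and all real $s$ we have $\W_s\leqslant\frac14\V_s$. Moreover,
\[
\W_s\begin{cases}\leqslant\frac18\V_s, & s\leqslant0\ \text{ or }\ s\geqslant2,\\[3pt]
\geqslant\frac18\V_s, & \frac12\leqslant s\leqslant2.\end{cases}
\]
\end{theorem}

\begin{proof}
Convexity gives $\Phi_s(\frac{P+Q}2\|P)\leqslant\frac12\Phi_s(Q\|P)$. Adding the same inequality with $P$ and $Q$ interchanged proves the first assertion.

For the second we may assume $s\ne0,1$, by continuity. We have $\V_s=\sum_im_iv_s(u_i)$, where
\[
v_s(u)=\frac{(1+u)^s(1-u)^{1-s}+(1-u)^s(1+u)^{1-s}-2}{s(s-1)}.
\]
The function $\frac18v_s-w_s$ is even and vanishes at $0$. So it is nonnegative if it is convex, and nonpositive if it is concave. Its second derivative is
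\[
\tfrac12(1-u^2)^{-1-s}\big[G(2s-1)-G(s+1)\big],\qquad G(a)=(1+u)^a+(1-u)^a .
\]
For fixed $u$, the function $G$ is convex in $a$ and $G(0)=G(1)=2$. Hence $G\geqslant2$ outside $(0,1)$.

If $s\leqslant0$ or $s\geqslant2$, then $s+1$ lies between $1$ and $2s-1$, and $G(1)\leqslant G(2s-1)$. By convexity, $G(s+1)\leqslant G(2s-1)$. If $\frac12\leqslant s\leqslant2$, then $2s-1$ lies between $0$ and $s+1$, and $G(0)\leqslant G(s+1)$. By convexity, $G(2s-1)\leqslant G(s+1)$.
\end{proof}

Taking $s=\frac12$ and $s=1$ gives $\frac14h\leqslant d\leqslant\frac12h$ and $\frac18J\leqslant T\leqslant\frac14J$. The classical bound $h\leqslant\frac12\Delta$, also used in \cite{tan1}, follows from $1-\sqrt{1-u^2}\leqslant u^2$.

\begin{remark}\label{misprint}
Three ranges are misprinted in \cite{tan1}. In Sections 5.6 and 5.7 there, the inequalities $T\leqslant\frac18\V_t$ and $\W_s\leqslant\frac18\V_s$ carry the condition ``$\geqslant-1$'' where the preceding argument has ``$\leqslant-1$''. In Section 5.3, the inequality $\V_t\geqslant\frac12\Psi$ carries the condition ``$\leqslant\frac12$'' in place of $t\notin(-1,2)$. As printed, these statements fail at the parameter values $1$, $1$ and $\frac12$ respectively, by the strict form of Theorem \ref{main}. Corollary \ref{cor} and Theorem \ref{diag} contain the corrected statements.
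\end{remark}

\section{Bounds on the Measures of Type $s$}

For completeness we prove the bounds in \cite[Theorems 7 and 8]{tan1}. They are derived there from general estimates of Dragomir and his coauthors. The argument below is the classical one, by chords and by the trapezoid and midpoint remainders.

Let $f$ be one of the functions
\[
\phi_s(x)=\frac{x+1}2\,v_s\Big(\frac{x-1}{x+1}\Big),\qquad
\psi_s(x)=\frac{x+1}2\,w_s\Big(\frac{x-1}{x+1}\Big),\qquad x>0,
\]
and put $x_i=p_i/q_i$. Then $C=\sum_iq_if(x_i)$ equals $\V_s$ or $\W_s$ respectively. Also $f(1)=f'(1)=0$, and
\begin{equation}\label{second}
\phi_s''(x)=x^{s-2}+x^{-s-1},\qquad \psi_s''(x)=\frac{x^{-s-1}+1}8\Big(\frac{x+1}2\Big)^{s-2}.
\end{equation}
For $0<r<1<R$, put
\begin{gather*}
E=\sum_{i=1}^n(p_i-q_i)f'(x_i),\qquad E^*=\sum_{i=1}^n(p_i-q_i)f'\Big(\frac{x_i+1}2\Big),\qquad X_j=\sum_{i=1}^nq_i|x_i-1|^j,\\
\gamma=f'(R)-f'(r),\qquad \delta=f''(r)-f''(R),\qquad L=-f'''(r),\\
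A=\tfrac14(R-r)\gamma,\qquad B=\frac{(R-1)f(r)+(1-r)f(R)}{R-r}.
\end{gather*}

\begin{theorem}
Suppose that $r\leqslant p_i/q_i\leqslant R$ for all $i$. Then $0\leqslant C\leqslant E\leqslant A$ and $C\leqslant B\leqslant A$ for every real $s$. If $-1\leqslant s\leqslant2$, then also
\begin{align*}
|C-\tfrac12E|&\leqslant\min\big\{\tfrac18\delta X_2,\ \tfrac1{12}LX_3,\ \tfrac12\gamma X_1\big\},\\
|C-E^*|&\leqslant\min\big\{\tfrac18\delta X_2,\ \tfrac1{24}LX_3,\ \tfrac12\gamma X_1\big\}.
\end{align*}
\end{theorem}

\begin{proof}
Convexity gives $0\leqslant f(x)\leqslant(x-1)f'(x)$. Hence $0\leqslant C\leqslant E$ and $B\leqslant\kappa\gamma$, where
\[
\kappa=\frac{(R-1)(1-r)}{R-r}\leqslant\frac{R-r}4 .
\]
Bounding $f(x)$ and $|x-1|$ by their chords on $[r,R]$ gives $C\leqslant B$ and $X_1\leqslant2\kappa$. Subtracting the constant $\frac12[f'(r)+f'(R)]$ from $f'$ does not change $E$, so $E\leqslant\frac12\gamma X_1\leqslant\kappa\gamma$. Since $\kappa\gamma\leqslant A$, the first assertion follows.

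If $-1\leqslant s\leqslant2$, all exponents in (\ref{second}) are nonpositive, so $f''$ is positive, nonincreasing and convex. On $[r,R]$ its oscillation is therefore $\delta$, and $|f'''|\leqslant L$. Fix $x\in[r,R]$, and put $F(\tau)=f(1+\tau(x-1))$ and $H(\tau)=F''(\tau)-F''(1-\tau)$. Taylor's formula gives
\[
F(1)-\tfrac12F'(1)=\int_0^{1/2}(\tfrac12-\tau)H(\tau)\,d\tau,\qquad
F(1)-F'(\tfrac12)=-\int_0^{1/2}\tau H(\tau)\,d\tau .
\]
For $0\leqslant\tau\leqslant\frac12$ we have $|H(\tau)|\leqslant\delta(x-1)^2$ and $|H(\tau)|\leqslant L|x-1|^3(1-2\tau)$. Moreover $\int_0^{1/2}|H|\leqslant F'(1)\leqslant\gamma|x-1|$, and both weights are at most $\frac12$. Insert each of these three estimates, take $x=x_i$, multiply by $q_i$ and sum over $i$.
\end{proof}

\end{document}
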